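# The Exact Cost of Overfitting for a Shallow Transformer Trained Using Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the **limiting true loss** of a *shallow Transformer with average pooling* trained to convergence by gradient descent in the *bounded-drift* regime. Tokens are uniform on the unit sphere of $\mathbb R^d$ with $d$ fixed, labels are bounded but otherwise arbitrary, and the sequence length need only be polylogarithmic in the sample size. The argument has three parts: (a) we prove **concentration of quadratic forms** in the pooled features, although attention couples all the tokens; (b) we compute the **true loss of the minimum-norm interpolant** of these features; and (c) we transfer the computation to a network of polynomial width with all weights trained. The final true loss is asymptotically $(d+2)/(d-1)$ times that of a population ridge predictor. Under a mild condition on the labels, it is also $(d+2)/(d-1)$ times the **lowest true loss reached during training**. This is the factor predicted by the Gaussian design ansatz, which we do not assume.

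## 1 Introduction

A wide Transformer can fit its training data while its weights hardly move. Wu et al. (2023) proved this for an encoder consisting of softmax attention, a ReLU, average pooling and a linear output. Mwigo & Dasgupta then combined that theorem with a Rademacher complexity estimate to bound the true loss of the same model.

Their bound is the same at every training step. Their experiments, however, tabulate the *lowest* test loss and the epoch at which it occurs. This suggests a question: how much worse is the last epoch than the best one?

For kernel regression with eigenvalues $\sim ck^{-\alpha}$, replacing the features by Gaussian vectors predicts that interpolation multiplies the loss by $\alpha$ (Mallinar et al., 2022). In fixed dimension this prediction can be wrong. The Brownian kernel on $[0,1]$ has $\alpha=2$, but its interpolant is piecewise linear, and its loss on pure noise tends to $5/3$ times the noise variance.

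We show that the prediction is exact for this Transformer once it pools over polylogarithmically many tokens. We first control the second moments and quadratic forms of the pooled attention features. We then obtain the true loss by differentiating a random projection with respect to the sample size. Finally, we compare the network with its kernel model uniformly in time.

*Our main contribution is the identity*

$$\mathcal L_{\mathcal D}(\text{last epoch})=\frac{d+2}{d-1}\,\mathcal L_{\mathcal D}(\text{best epoch})+o_P(1).$$

*It holds unless the labels carry signal near one critical spectral scale. With a population ridge predictor in place of the best epoch, it holds for all bounded labels.*

## 2 Related Work

**Generalization and training of Transformers.** Edelman et al. (2022) and Trauger & Tewari (2024) give norm-based bounds. Wu et al. (2023) and Arda et al. (2026) analyze gradient descent for shallow models, and Hron et al. (2020) study attention at infinite width. Magen et al. (2024) prove benign overfitting for attention with high-dimensional tokens. Long-context fluctuations of attention are studied by Yang (2026) and in arXiv:2612.11871. Our Lemma 3(a) is a standard expansion of that kind, but our main argument must also handle statistics that oscillate on much finer scales than those fluctuations.

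**Overfitting in fixed dimension.** Rakhlin & Zhai (2019) and Haas et al. (2023) prove inconsistency of kernel interpolation. Barzilai & Shamir (2024) give upper bounds for general kernels. Cheng et al. (2024) determine the loss up to constants for independent sub-Gaussian features. The exact factor $\alpha$ of Mallinar et al. (2022), and the "cost of overfitting" of Zhou et al. (2024), are derived under the Gaussian design ansatz.

**Deterministic equivalents.** Cheng & Montanari (2024) justify the ansatz for features with independent sub-Gaussian coordinates or convex concentration. Misiakiewicz & Saeed (2024) allow more general features, but require hypercontractive leading eigenfunctions. Their ridgeless error bound also contains an inverse power of the tail trace, which vanishes for a power-law spectrum. Dereziński et al. (2020) compute expected residual projections for sub-Gaussian sketches. Steps 2 and 3 of our Lemma 6 adapt the leave-one-out method of this literature.

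**Positioning of the present work.** The predicted factor is due to the works above. We prove it for a trained softmax Transformer, with no assumption on its features and no assumption that the labels are well specified. To our knowledge, no exact tempered overfitting factor was previously established for a trained Transformer.

## 3 Preliminaries

### 3.1 Problem Setup

#### 3.1.1 Training Examples

Fix $d\ge2$. Let $\mu$ be the uniform probability measure on the unit sphere $\mathbb S\subset\mathbb R^d$. We write $T=d_s$ for the sequence length and $m=d_m$ for the width. The examples $(X_n,y_n)_{n\le N}$ are independent draws from $\mathcal D$, where $X=(x_1,\dots,x_T)\sim\mu^{\otimes T}$ and $|y|\le1$. The law of $y$ given $X$ is arbitrary and may change with $N$.

#### 3.1.2 Model

The parameters $\theta$ are $W_Q,W_K,W_V\in\mathbb R^{m\times d}$ and $w_O\in\mathbb R^m$. Put

$$A=\frac{W_K^\top W_Q}{\sqrt m},\qquad U_X(x)=\frac{\sum_jx_je^{x_j^\top Ax}}{\sum_je^{x_j^\top Ax}},\qquad u_i=U_X(x_i).$$

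We call $U_X$ the *attention field*. With $\sigma_r$ the ReLU, the model of Mwigo & Dasgupta is

$$f_\theta(X)=\frac1T\sum_{i=1}^Tw_O^\top\sigma_r(W_Vu_i).$$

#### 3.1.3 Initialization

We use LeCun initialization. All entries are independent, with law $\mathcal N(0,1/d)$ in the three matrices and $\mathcal N(0,1/m)$ in $w_O$.

#### 3.1.4 Empirical Loss

All weights follow $\theta^{t+1}=\theta^t-\gamma\nabla\Phi(\theta^t)$, where $\Phi(\theta)=\frac12\sum_n(f_\theta(X_n)-y_n)^2$ and $\sigma_r'(0)=0$. Write $f_t=f_{\theta^t}$.

#### 3.1.5 True Loss

The true loss is $\mathcal L_{\mathcal D}(f)=\mathbb E(f(X)-y)^2$.

### 3.2 Asymptotic regime

Set

$$\alpha=\frac{d+2}{d-1}\in(1,4],\qquad \ell=\log(NT),\qquad \varepsilon=\min(N,T)^{-1/2}.$$

**Assumption 1.** *As $N\to\infty$, we have $\min(N,T)\ge\ell^{C_0}$, $m\ge(NT)^{C_0}$ and $0<\gamma\le1/(Nm)$, where $C_0=C_0(d)$ is a sufficiently large constant.*

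This assumption is in force throughout. Constants $c,C$ may depend on $d$ and $A$. We write $a\prec b$, or $a=O_\prec(b)$, if $|a|\le C\ell^kb$ with $k$ depending only on $d$. We choose $C_0$ so that $\varepsilon^{1/8}\ell^k\to0$ for the finitely many exponents $k$ that occur.

A quantity is *polynomial* if it is at most $(NT)^{O(1)}$, and *negligible* if it is $(NT)^{-\omega(1)}$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability, uniformly in any deterministic vectors and operators involved. Such complements can be discarded in polynomial union bounds and in expectations of polynomially bounded variables.

### 3.3 The ReLU kernel

Let $\mathcal H$ be the reproducing kernel Hilbert space of

$$k(u,u')=\mathbb E\,\sigma_r(v\cdot u)\sigma_r(v\cdot u'),\qquad v\sim\mathcal N(0,I/d).$$

Its feature map $\phi(u)=k(u,\cdot)$ is 1-Lipschitz and vanishes at $0$. We identify functions on $\mathbb S$ with their positively homogeneous extensions of degree one. The norms of $\mathcal H$ and $L^2(\mu)$ are $\|\cdot\|$ and $\|\cdot\|_2$.

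The eigenvalue $\kappa_j$ of $k$ on spherical harmonics of degree $j$ is positive if $j=1$ or $j$ is even, and zero otherwise. Along even degrees, $\kappa_j\sim c_dj^{-(d+2)}$ (Bach, 2017, Appendix D; Bietti & Bach, 2021). Thus the $L^2$ closure $\mathcal G$ of $\mathcal H$ consists of sums of an even function and a linear function. All smooth members of $\mathcal G$ lie in $\mathcal H$.

We also use Weyl's law (Hörmander, 1968). A positive self-adjoint elliptic classical pseudodifferential operator of order $a$ on a closed $b$-dimensional manifold has $\sim cx^{b/a}$ eigenvalues below $x$.

### 3.4 Concentration inequalities

Besides the Hoeffding and Efron–Stein inequalities, we use the following. Vectors lie in a separable Hilbert space.

- **Pinelis (1994).** For independent centered $\xi_i$ with $\|\xi_i\|\le b$, we have $\max_{j\le n}\|\sum_{i\le j}\xi_i\|\le b\sqrt{2nt}$ with probability at least $1-2e^{-t}$.
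- **Freedman (1975).** A martingale started at zero, with increments bounded by $b$ and total conditional variance at most $v$, is $O(\sqrt{vt}+bt)$ with probability at least $1-2e^{-t}$.
- **Oliveira (2010, Lemma 1).** For i.i.d. $\xi_i$ with $\|\xi_i\|\le b$ and $\|\mathbb E\,\xi\otimes\xi\|\le1$, we have $\|\frac1n\sum_i\xi_i\otimes\xi_i-\mathbb E\,\xi\otimes\xi\|\le\frac14$ with probability at least $1-4n^2e^{-cn/b^2}$.

## 4 Results

Until the main theorem, we condition on an invertible initial value of $A$. It is independent of the data and of $W_V^0,w_O^0$.

### 4.1 Defining the pooled kernel model

For $g\in\mathcal H$, define

$$z(X)=\frac1{\sqrt T}\sum_i\phi(u_i),\qquad F_g(X)=\langle g,z(X)\rangle=\frac1{\sqrt T}\sum_ig(u_i),\qquad \mathcal L(g)=\mathcal L_{\mathcal D}(F_g).$$

The *population ridge predictor* $g_\lambda$ is the minimizer in

$$J(\lambda)=\min_{g\in\mathcal H}\{\mathcal L(g)+\lambda\|g\|^2\}\in[0,1].$$

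Let $p(x'|x)\propto e^{x'^\top Ax}$ be a probability density with respect to $\mu$. The limiting attention field is

$$U(x)=\int x'p(x'|x)\,d\mu(x')=h_A(x)Ax.$$

By rotation invariance, $h_A(x)$ is a positive analytic function of $|Ax|^2$, equal to $1/d$ at zero. In particular, $U/|U|$ is a diffeomorphism of $\mathbb S$.

Let $V_X$ be the map $x_1\mapsto u_1$ with the other tokens frozen. Then

$$\mathbb P(\|V-U\|_{C^3}>t)\le Ce^{-cTt^2}\qquad\text{for }V\in\{U_X,V_X\}.\tag{1}$$

Indeed, $U_X$ is a ratio of averages of i.i.d. smooth functions, with denominator bounded below. Apply Pinelis' inequality in a Sobolev space embedded in $C^3$. For $V_X$, note that one token contributes $O(1/T)$ to these averages and to their derivatives.

Call $V$ *regular* if $\|V-U\|_{C^3}\le c_0$, with $c_0$ so small that $\Theta=V/|V|$ is a diffeomorphism with Jacobian bounded below. Changing variables gives

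$$\int a\,g(V)\,d\mu=\int g\,\rho_{V,a}\,d\mu,\qquad \int g(V)^2d\mu=\int g^2\rho_{V,|V|}\,d\mu,$$

where $\rho_{V,a}=(a|V|/|\operatorname{Jac}\Theta|)\circ\Theta^{-1}$. By the chain rule, for regular $V,V'$,

$$\|\rho_{V,a}\|_{C^1}\le C\|a\|_{C^2},\qquad \|\rho_{V,a}-\rho_{V',a}\|_{C^1}\le C\|a\|_{C^2}\|V-V'\|_{C^3}.\tag{2}$$

These estimates require no smoothness of $g$.

Put $\Gamma=\int\phi(U)\otimes\phi(U)\,d\mu$. Then $\langle g,\Gamma g\rangle=\int g^2\omega\,d\mu$, where $\omega=\rho_{U,|U|}$ is smooth, positive and even. The odd part of $\mathcal H$ has finite dimension. Hence, by Section 3.3 and the min–max principle, the reciprocal eigenvalues of $\Gamma$ are asymptotic to the eigenvalues of

$$c\,\omega^{-1/2}(1-\Delta)^{(d+2)/2}\omega^{-1/2}$$

on projective space of dimension $d-1$. Weyl's law gives $c_A>0$ such that

$$\operatorname{tr}\Gamma(\Gamma+\lambda)^{-1}\sim c_A\lambda^{-1/\alpha}\qquad(\lambda\to0).\tag{3}$$

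Define

$$\lambda_N=(c_A/N)^\alpha,\qquad R=(\Gamma+\lambda_N)^{-1/2}.$$

Since $\Gamma\succeq c\int\phi\otimes\phi\,d\mu$, the addition theorem for spherical harmonics gives, for $|u|\le1$,

$$\|Rg\|_2\le C\|g\|,\qquad \|R\phi(u)\|^2\le C\sum_j\frac{(1+j)^{d-2}\kappa_j}{\kappa_j+\lambda_N}\le CN.\tag{4}$$

### 4.2 Lower bounding the second moment

A token affects $F_g$ through its own output and through the outputs of the tokens that attend to it. We must show that these effects cannot cancel. For smooth $g$, their first-order sum is

$$\mathcal Bg(x')=g(U(x'))+\int\nabla g(U(x))\cdot(x'-U(x))\,p(x'|x)\,d\mu(x).$$

Note that $\int\mathcal Bg\,d\mu=\int g(U)\,d\mu$. The next two lemmas are proved in Appendices A and B.

**Lemma 2.** *For Lebesgue-almost every $A$, the map $\mathcal B$ extends to a bounded injection $\mathcal G\to L^2(\mu)$ that maps the even functions onto the even functions.*

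From now on, $A$ is such a matrix.

**Lemma 3.** *(a) For fixed smooth $g\in\mathcal G$, we have $F_g-T^{-1/2}\sum_i\mathcal Bg(x_i)\to0$ in mean square.*

*(b) Let $\varphi:\mathbb S\to\mathbb R^\nu$ be smooth and centered. Put $Z_T=T^{-1/2}\sum_i\varphi(x_i)$, and let $Z$ be its Gaussian limit. Let $\Xi:\mathbb R^\nu\to\mathbb R$ be smooth with bounded derivatives of positive order. If $g_N\in\mathcal H$ have polynomial norms and converge weakly in $L^2$ to $g$, then*

$$\frac{\mathbb EF_{g_N}}{\sqrt T}\to\int\mathcal Bg\,d\mu,\qquad \operatorname{Cov}(\Xi(Z_T),F_{g_N})\to\mathbb E\nabla\Xi(Z)\cdot\int\varphi\,\mathcal Bg\,d\mu.$$

**Lemma 4.** *For large $N$ and all $g\in\mathcal H$,*

$$\|g\|_2^2\le C\left(\mathbb EF_g^2+(NT)^{-6}\|g\|^2\right).$$

*Proof.* By exchangeability,

$$\mathbb EF_g^2=\mathbb Eg(u_1)^2+(T-1)\,\mathbb Eg(u_1)g(u_2).$$

The first term is at least $c\|g\|_2^2$, by (1) and the change of variables.

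For the second, freeze $x_3,\dots,x_T$ and let $V$ be their attention field. The map $(x_1,x_2)\mapsto(u_1,u_2)$ is within $C/T$ of $(V(x_1),V(x_2))$ in $C^3$. If $V$ is regular, the calculation behind (2), now on $\mathbb S\times\mathbb S$, gives

$$\mathbb E[g(u_1)g(u_2)\mid x_3,\dots,x_T]=\Big(\int g\rho_{V,1}\,d\mu\Big)^2+\frac1{T-1}\iint(g\otimes g)\,r\,d\mu\,d\mu$$

with $\|r\|_{C^1}\le C$. Dropping the square and averaging yields

$$\mathbb EF_g^2\ge c\|g\|_2^2+\iint(g\otimes g)\,r_T\,d\mu\,d\mu-CTe^{-cT}\|g\|^2,\qquad\|r_T\|_{C^1}\le C.\tag{5}$$

Suppose the lemma fails. Along a subsequence there are $g_N$ with $\|g_N\|_2=1$, $\mathbb EF_{g_N}^2\to0$ and $\|g_N\|\le(NT)^3$. We may assume that $g_N\to g\in\mathcal G$ weakly and that $r_T\to r_\infty$ uniformly. Then (5) gives $\iint(g\otimes g)r_\infty\le-c$, so $g\ne0$.

Now apply Lemma 3(b) with $\nu=1$ and $\Xi$ the identity. It shows that $\mathcal Bg$ is orthogonal to the constants and to every smooth centered function. Thus $\mathcal Bg=0$, contradicting Lemma 2. $\square$

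### 4.3 Concentration of the pooled features

We treat the label as one more feature coordinate. On $\mathcal H\oplus\mathbb R$, put

$$\zeta=(\lambda_N^{-1/2}z,\,y),\qquad\Sigma=\mathbb E\,\zeta\otimes\zeta,\qquad d_{\rm eff}(s)=\operatorname{tr}\Sigma(\Sigma+s)^{-1}.$$

**Lemma 5.** *For every deterministic bounded operator $M$, w.o.p.*

$$\langle\zeta,M\zeta\rangle-\operatorname{tr}(M\Sigma)\prec\varepsilon N\,\|(\Sigma+1)^{1/2}M(\Sigma+1)^{1/2}\|.\tag{6}$$

*For every fixed $s_0>0$, uniformly in $s\in[s_0,\ell^{12}]$,*

$$d_{\rm eff}(s)=(1+o(1))\,Ns^{-1/\alpha}.\tag{7}$$

*Proof.* The outputs $u_i$ would be independent if the attention field were fixed. We show that there are few enough essentially different fields for a union bound.

**Step 1: covering the attention fields.** Partition the sequences into cells by rounding their empirical token moments of degree at most $\ell+1$ to multiples of $e^{-\ell^2}$. There are at most $\exp(C\ell^{d+2})$ cells. The Taylor remainder of $e^{x'^\top Ax}$ beyond degree $\ell$ is negligible. Therefore two sequences in the same cell have negligibly close fields in the supremum norm.

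By (1), $\|U_X-U\|_{C^3}\le\ell/\sqrt T$ w.o.p. From each cell containing such a sequence, choose the field $V$ of one such sequence.

**Step 2: a fixed field.** Fix one chosen $V$ and a self-adjoint $M$ on $\mathcal H$ with $\|M\|\le1$. Put

$$\bar\phi_V=\int\phi(V)\,d\mu,\qquad\xi_i=R(\phi(V(x_i))-\bar\phi_V),\qquad Y_j=T^{-1/2}\sum_{i\le j}\xi_i.$$

The $\xi_i$ are i.i.d. and centered. By (2) and (4), $\|\xi_i\|^2\le CN$ and $\|\mathbb E\,\xi_i\otimes\xi_i\|\le C$. Expand

$$\langle Y_T,MY_T\rangle=\frac1T\sum_i\langle\xi_i,M\xi_i\rangle+\frac2{\sqrt T}\sum_j\langle MY_{j-1},\xi_j\rangle.$$

Take $t=\ell^{d+3}$. The following bounds fail with probability $O(e^{-t})$. Hoeffding's inequality bounds the deviation of the first sum by $CN\sqrt{t/T}$. Pinelis' inequality gives $\max_j\|Y_j\|\le C\sqrt{Nt}$. Stop the second sum when this bound first fails. The stopped martingale has increments at most $CN\sqrt{t/T}$ and total conditional variance at most $CNt$, so Freedman's inequality bounds it by $O_\prec(\varepsilon N)$.

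Let $\Gamma_V=\int\phi(V)\otimes\phi(V)\,d\mu$. By (2), $\pm(\Gamma_V-\Gamma)\preceq C\ell T^{-1/2}\Gamma$. Also $\|R\bar\phi_V\|\le C$ and $\operatorname{tr}(R\Gamma R)\sim N$. Consequently

$$\langle Y_T,MY_T\rangle-\operatorname{tr}(MR\Gamma R)\prec\varepsilon N,\qquad\|Y_T\|\prec\sqrt N.\tag{8}$$

By the choice of $t$, this holds w.o.p. for all chosen fields simultaneously.

**Step 3: the actual field.** Duality, (2) and (4) give $\|R(\bar\phi_V-\bar\phi_U)\|\le C\|V-U\|_{C^3}$ for regular $V$. Since $\mathbb Ez=\sqrt T\,\mathbb E\bar\phi_{V_X}$, (1) gives $\|R(\mathbb Ez-\sqrt T\bar\phi_U)\|\prec1$. Taking $V$ from the cell of $X$, we get w.o.p.

$$\|R(z-\mathbb Ez)-Y_T\|\prec1.$$

Put $\tilde\Gamma=\lambda_N^{-1}\Gamma\oplus0$ and $\tilde R=(\tilde\Gamma+1)^{-1/2}$. Then $Y:=\tilde R(\zeta-\mathbb E\zeta)$ equals $(R(z-\mathbb Ez),\,y-\mathbb Ey)$. Since $\sqrt N\le\varepsilon N$, (8) implies that for each $M$ on $\mathcal H\oplus\mathbb R$ with $\|M\|\le1$, w.o.p.

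$$\langle Y,MY\rangle-\operatorname{tr}(M\tilde R\tilde\Gamma\tilde R)\prec\varepsilon N,\qquad\|Y\|\prec\sqrt N.\tag{9}$$

Lemma 4 and $|y|\le1$ give

$$\tilde\Gamma+1\preceq C(\Sigma+1).\tag{10}$$

So $(\Sigma+1)^{-1/2}\zeta$ is a bounded linear image of $Y$ plus its mean, and that mean has norm at most one. By (9), each of its quadratic forms of norm one is w.o.p. within $O_\prec(\varepsilon N)$ of a constant, hence of its expectation. This proves (6).

**Step 4: the spectrum.** Let $\Sigma'=\tilde\Gamma+\mathbb E\zeta\otimes\mathbb E\zeta$. Take expectations in (9), then the supremum over $M$. This bounds the trace norm of $\tilde R(\Sigma-\Sigma')\tilde R$ by $O_\prec(\varepsilon N)$.

By (10), the operators $\sqrt s(\Sigma+s)^{-1}\tilde R^{-1}$ are uniformly bounded for $s\ge s_0$. The same holds for $\Sigma'$. Hence

$$d_{\rm eff}(s)-\operatorname{tr}\Sigma'(\Sigma'+s)^{-1}=s\operatorname{tr}\big[(\Sigma'+s)^{-1}(\Sigma-\Sigma')(\Sigma+s)^{-1}\big]\prec\varepsilon N.$$

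Replacing $\Sigma'$ by $\tilde\Gamma$ changes the trace on the left by at most one. Now (3) gives (7). $\square$

### 4.4 Computing the true loss of the interpolant

Extend the sample to an infinite i.i.d. sequence. Let $P_n$ be the orthogonal projection onto $\{\zeta_1,\dots,\zeta_n\}^\perp$, and put $D=(\Sigma+1)^{-1}$.

**Lemma 6.** *For every deterministic unit vector $v$,*

$$\langle v,P_Nv\rangle=\langle v,Dv\rangle+o_P(1),\qquad\|\Sigma^{1/2}P_Nv\|^2=\alpha\|\Sigma^{1/2}Dv\|^2+o_P(1).$$

*Proof.* **Step 1: a crude bound.** Take $s=\ell^{12}$. Since $\alpha\le4$, Lemma 5 gives w.o.p.

$$\|(\Sigma+s)^{-1/2}\zeta\|^2\le N/\ell^2.\tag{11}$$

Truncate to this event and apply Oliveira's inequality. For $N-1\le n\le2N$, w.o.p.

$$\frac1n\sum_{j\le n}\zeta_j\otimes\zeta_j+s\succeq\frac12(\Sigma+s),\qquad\text{and so}\qquad\|P_n\Sigma P_n\|\le\ell^{12}.\tag{12}$$

**Step 2: leave-one-out distances.** Fix $N\le n\le2N$. Define $s_n$ by $d_{\rm eff}(s_n)=n$, and put

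$$D_n=s_n(\Sigma+s_n)^{-1},\qquad\kappa=\operatorname{tr}(P_n\Sigma),\qquad\tau=\operatorname{tr}(P_n(I-D_n)).$$

By (7), both $s_n$ and $s_{3N}$ are of order one. Thus $I-D_n\succeq c\,\Sigma(\Sigma+s_{3N})^{-1}$. This gives $\tau\ge c(3N-n)\ge cN$, and $\kappa\ge s_n\tau\ge c'N$.

Let $P^{(j)}$ be the projection with $\zeta_j$ omitted, and put $q_j=\langle\zeta_j,P^{(j)}\zeta_j\rangle$. Apply (6) conditionally on the other examples. Use (12), the bound $\|(\Sigma+1)^{1/2}D_n\|\le C$, the identity $\Sigma D_n=s_n(I-D_n)$, and the fact that $P^{(j)}-P_n$ has rank at most one. W.o.p., for all $j$,

$$q_j=\kappa+O_\prec(\varepsilon N),\qquad\langle\zeta_j,D_nP^{(j)}\zeta_j\rangle=s_n\tau+O_\prec(\varepsilon N).$$

In particular the $\zeta_j$ are linearly independent. Their dual basis is $P^{(j)}\zeta_j/q_j$, so

$$I-P_n=\sum_j\frac{(P^{(j)}\zeta_j)\otimes\zeta_j}{q_j},\qquad P^{(j)}-P_n=\frac{(P^{(j)}\zeta_j)^{\otimes2}}{q_j}.\tag{13}$$

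Both $I-P_n$ and $I-D_n$ have trace $n$, so $\operatorname{tr}(D_n(I-P_n))=\tau$. Substituting (13) gives $\tau=(1+O_\prec(\varepsilon))\,ns_n\tau/\kappa$. Therefore, w.o.p.,

$$\kappa=(1+O_\prec(\varepsilon))\,ns_n,\qquad q_j=(1+O_\prec(\varepsilon))\,ns_n.\tag{14}$$

**Step 3: entries of the projection.** Suppose $b$ is independent of $\zeta$, with $\|b\|\le1$ and $\|\Sigma^{1/2}b\|\prec1$ w.o.p. Then (6) gives $\langle b,\zeta\rangle^2\prec\varepsilon N$ w.o.p. Hence

$$\mathbb E\langle b,\zeta\rangle^2\prec1,\qquad\mathbb E\langle b,\zeta\rangle^4\prec\varepsilon N.\tag{15}$$

By (13)–(15), deterministic vectors $v,v'$ of norm at most one satisfy

$$\mathbb E|\langle v,(P^{(j)}-P_n)v'\rangle|\prec1/N,\qquad\mathbb E\langle v,(P^{(j)}-P_n)v\rangle^2\prec\varepsilon/N.$$

Put $\pi_n=\langle v,P_nv\rangle$. The Efron–Stein inequality gives $\operatorname{Var}\pi_n\prec\varepsilon$. Also, (13)–(15) give

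$$\begin{aligned}\mathbb E\langle v,(I-P_n)D_nv\rangle&=s_n^{-1}\,\mathbb E\langle P^{(1)}v,\Sigma D_nv\rangle+O_\prec(\varepsilon)\\&=\mathbb E\langle v,P_n(I-D_n)v\rangle+O_\prec(\varepsilon).\end{aligned}$$

The terms containing $P_nD_n$ cancel. Thus

$$\mathbb E\big(\pi_n-\langle v,D_nv\rangle\big)^2\prec\varepsilon.\tag{16}$$

Since $s_N\to1$, the first claim follows.

**Step 4: differentiating in the sample size.** Let $\delta=\lceil\varepsilon^{1/4}N\rceil/N$ and $N'=(1+\delta)N$. We compute $\pi_N-\pi_{N'}$ in two ways.

The convex functions $d_{\rm eff}(s)/N$ converge to $s^{-1/\alpha}$, so their derivatives converge locally uniformly. Hence $s_N-s_{N'}=(\alpha+o(1))\delta$. The function $s\mapsto s\langle v,(\Sigma+s)^{-1}v\rangle$ has derivative $\|\Sigma^{1/2}Dv\|^2$ at $1$, and bounded second derivative nearby. By (16),

$$\frac{\pi_N-\pi_{N'}}\delta=\alpha\|\Sigma^{1/2}Dv\|^2+o_P(1).$$

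On the other hand, adding examples one at a time and using (13) and (14) gives

$$\frac{\pi_N-\pi_{N'}}\delta=\frac{1+o_P(1)}{\delta N}\sum_{n=N}^{N'-1}\langle P_nv,\zeta_{n+1}\rangle^2.$$

Replace each summand by its conditional mean $\|\Sigma^{1/2}P_nv\|^2$. By (15), the resulting martingale error in the average has variance $O_\prec(\varepsilon/\delta)=o(1)$. Finally, (12) gives $\|\Sigma^{1/2}P_Nv\|\le\ell^6$ and, uniformly for $N\le n\le N'$,

$$\|\Sigma^{1/2}(P_N-P_n)v\|^2\le\ell^{12}(\pi_N-\pi_{N'})=O_P(\ell^{12}\delta).$$

The average is therefore $\|\Sigma^{1/2}P_Nv\|^2+o_P(1)$. Comparing the two expressions proves the second claim. $\square$

Write $z_n=z(X_n)$ and $K=(\langle z_n,z_{n'}\rangle)_{n,n'\le N}$. Let $\hat g$ be the element of least norm with $F_{\hat g}(X_n)=y_n$ for all $n\le N$.

**Lemma 7.** *W.o.p., $K$ is invertible and*

$$\operatorname{tr}K^{-1}\le C/\lambda_N,\qquad\mathbb E_X\operatorname{dist}\big(z(X),\operatorname{span}\{z_n\}_{n\le N}\big)^2\le CN\lambda_N.\tag{17}$$

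*Moreover, $\lambda_N\|\hat g\|^2=O_P(1)$ and $\mathcal L(\hat g)=\alpha\mathcal L(g_{\lambda_N})+o_P(1)$.*

*Proof.* Apply (14) with all labels replaced by zero. Then $(K^{-1})_{jj}=1/(\lambda_Nq_j)$, and the mean squared distance is $\lambda_N\kappa$. This gives (17).

Return to the actual labels and take $v=(0,1)$. For $b=(-\sqrt{\lambda_N}g,\,t)$,

$$\langle b,\zeta\rangle=ty-F_g(X),\qquad\|b-v\|^2=\lambda_N\|g\|^2+(1-t)^2.$$

The vector $P_Nv$ minimizes $\|b-v\|^2$ subject to $\langle b,\zeta_n\rangle=0$ for $n\le N$. The vector $Dv$ minimizes $\|b-v\|^2+\mathbb E\langle b,\zeta\rangle^2$. Minimizing first in $g$ and then in $t$ gives

$$P_Nv=\frac{(-\sqrt{\lambda_N}\hat g,\,1)}{1+\lambda_N\|\hat g\|^2},\qquad Dv=\frac{(-\sqrt{\lambda_N}g_{\lambda_N},\,1)}{1+J(\lambda_N)}.$$

The second denominator lies in $[1,2]$. By the first claim of Lemma 6, the denominators differ by $o_P(1)$. The second claim then gives the loss identity. $\square$

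### 4.5 Tracking gradient descent

The next lemma adapts the lazy training argument of Du et al. (2019) and Wu et al. (2023). Its proof is in Appendix C. Probabilities now include the whole initialization, and the kernel model is evaluated at $A=A^0$.

This transfer is legitimate. Given $W_K^0$, the columns of $A^0$ are independent centered Gaussians with covariance $W_K^{0\top}W_K^0/(dm)$, which tends to $I/d^2$. Thus the law of $A^0$ converges in total variation to a nondegenerate Gaussian law. By dominated convergence, an event whose probability tends to one for almost every fixed $A$ also does so at $A^0$.

**Lemma 8.** *With probability tending to one, $\|\theta^t-\theta^0\|_2\le m^{-1/3}$ for all $t$, and $\theta^t$ converges to an interpolating parameter $\theta^\infty$. There is $g^0\in\operatorname{span}\{z_n\}_{n\le N}$ with $\|g^0\|^2=O_P(N/T)$ such that the iterates*

$$g^{t+1}=g^t+\frac\eta N\sum_n(y_n-\langle g^t,z_n\rangle)z_n,\qquad\eta=\frac{\gamma mN}T\le\frac1T,$$

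*converge to $\hat g$ and satisfy $\sup_{t\le\infty}\mathbb E_X(f_t-F_{g^t})^2=o_P(1)$.*

### 4.6 Main result

We measure the signal near the critical scale $\lambda_N$ by

$$\Delta_N=J(\ell^{12}\lambda_N)-J(\ell^{-1}\lambda_N)\in[0,1].$$

**Theorem 9.** *Under Assumption 1, with probability tending to one, gradient descent stays within distance $d_m^{-1/3}$ of its initialization and converges to zero empirical loss. For arbitrary labels in $[-1,1]$,*

$$\mathcal L_{\mathcal D}(f_\infty)=\frac{d+2}{d-1}\,\mathcal L(g_{\lambda_N})+o_P(1).\tag{18}$$

*Moreover, for an absolute constant $C$,*

$$\Big|\mathcal L_{\mathcal D}(f_\infty)-\frac{d+2}{d-1}\inf_t\mathcal L_{\mathcal D}(f_t)\Big|\le C\sqrt{\Delta_N}+o_P(1).\tag{19}$$

*Proof.* Lemmas 7 and 8 give the first assertion and (18). For (19), it suffices to compare $\inf_t\mathcal L(g^t)$ with $\mathcal L(g_{\lambda_N})$.

**Lower bound.** Let $\Sigma_z=\mathbb E\,z\otimes z$ and $\hat\Sigma_z=\frac1N\sum_nz_n\otimes z_n$. Since $\eta\|\hat\Sigma_z\|\le1$, we have $\|g^t-\hat g\|\le\|g^0-\hat g\|$. Hence $\sup_t\lambda_N\|g^t\|^2=O_P(1)$, and

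$$\inf_t\mathcal L(g^t)\ge J(\lambda_N/\ell)-o_P(1)\ge\mathcal L(g_{\lambda_N})-\Delta_N-o_P(1).$$

**Upper bound.** We use the spectral filter view of early stopping (Yao et al., 2007). Put $\lambda=\ell^{12}\lambda_N$ and $t=\lceil1/(\eta\lambda)\rceil$. Testing $J(\lambda/2)$ with $g_\lambda$ gives $\lambda\|g_\lambda\|^2\le2\Delta_N$. With $\xi=\frac1N\sum_n(y_n-F_{g_\lambda}(X_n))z_n$,

$$g^t-g_\lambda=(I-\eta\hat\Sigma_z)^t(g^0-g_\lambda)+\eta\sum_{j<t}(I-\eta\hat\Sigma_z)^j\xi.$$

For $0\le x\le1/\eta$,

$$(x+\lambda)(1-\eta x)^{2t}\le2\lambda,\qquad(x+\lambda)\,\eta\sum_{j<t}(1-\eta x)^j\le3.$$

By (12) with zero labels, $\Sigma_z+\lambda\preceq2(\hat\Sigma_z+\lambda)$. Therefore

$$\|\Sigma_z^{1/2}(g^t-g_\lambda)\|\le2\sqrt\lambda\,\|g^0-g_\lambda\|+6\|(\Sigma_z+\lambda)^{-1/2}\xi\|.$$

The ridge optimality condition gives $\mathbb E\xi=\lambda g_\lambda$. By (11) with zero labels and $\mathcal L(g_\lambda)\le1$, the vector $(\Sigma_z+\lambda)^{-1/2}\xi$ has total variance at most $\ell^{-2}+o(1)$. Also $\lambda\|g^0\|^2=o_P(1)$. The right side is thus at most $8\sqrt{2\Delta_N}+o_P(1)$. Finally,

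$$\mathcal L(g_\lambda)\le J(\lambda_N/\ell)+\Delta_N\le\mathcal L(g_{\lambda_N})+\ell^{-1}+\Delta_N.$$

The triangle inequality in $L^2$ finishes the proof. $\square$

For labels driven by finitely many even token statistics, both limits are explicit.

**Corollary 10.** *Let $\varphi:\mathbb S\to\mathbb R^\nu$ be smooth, even and centered, with identity covariance. Suppose $y\in\{\pm1\}$ and $\mathbb E[y|X]=\Psi(T^{-1/2}\sum_i\varphi(x_i))$, where $\Psi:\mathbb R^\nu\to[-1,1]$ is almost everywhere continuous. With $Z\sim\mathcal N(0,I_\nu)$, put*

$$L_*=1-(\mathbb E\Psi(Z))^2-|\mathbb E[Z\Psi(Z)]|^2.$$

*Then, in probability,*

$$\inf_t\mathcal L_{\mathcal D}(f_t)\to L_*,\qquad\mathcal L_{\mathcal D}(f_\infty)\to\frac{d+2}{d-1}L_*.$$

*Proof.* Fix $A$ as in Lemma 2. It suffices to show that $J(\lambda)$ and $\mathcal L(g_\lambda)$ tend to $L_*$ whenever $\lambda\to0$ and $\lambda\ge(NT)^{-6}$. Put $a=\mathbb E\Psi(Z)$, $b=\mathbb E[Z\Psi(Z)]$ and $e=y-a-b\cdot Z_T$. The central limit theorem gives $\mathbb Ee^2\to L_*$ and $\mathbb E[e(a+b\cdot Z_T)]\to0$.

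By Lemma 2, choose smooth even $g_1,g_2$ with $\int\mathcal Bg_1=0$, $\int\mathcal Bg_2=1$, and $\mathcal Bg_1$ arbitrarily close to $b\cdot\varphi$ in $L^2$. Testing with $g_1+aT^{-1/2}g_2$ and using Lemma 3(a) gives $\limsup J(\lambda)\le L_*$.

Conversely, $\mathbb EF_{g_\lambda}^2\le4$ and $\lambda\|g_\lambda\|^2\le1$. So $g_\lambda$ is bounded in $L^2$ by Lemma 4. Approximate $\Psi$ in Gaussian $L^2$ by a smooth compactly supported function, and subtract that function's affine projection. The result $\Xi$ has $\mathbb E\Xi(Z)=0$ and $\mathbb E\nabla\Xi(Z)=0$.

Lemma 3(b), applied along weakly convergent subsequences, gives $\mathbb E[\Xi(Z_T)F_{g_\lambda}]\to0$. Letting the approximation error vanish gives $\mathbb E[eF_{g_\lambda}]\to0$. Hence $J(\lambda)\ge\mathcal L(g_\lambda)\ge\mathbb Ee^2-o(1)$. $\square$

### 4.7 Discussion

**Examples.** On independent random signs, the final loss tends to $(d+2)/(d-1)$. For the noiseless label $y=\operatorname{sign}\sum_i(x_{i,1}^2-1/d)$, the best epoch has limiting loss $1-2/\pi\approx0.36$. When $d=2$, the final loss on this task tends to about $1.45$, which is worse than predicting zero.

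**The term $\Delta_N$ is usually small.** Fix $A$ and any label distribution on sequences of length $T$. The function $J$ is monotone with values in $[0,1]$. As $N$ ranges over the powers of two in $[T,T^2]$, the intervals defining $\Delta_N$ overlap $O(\log\log T)$ times. The average of $\Delta_N$ over these sample sizes is therefore $O(\log\log T/\log T)$.

**The role of each layer.** The ReLU fixes the exponent $\alpha$. Attention affects $\lambda_N$ and the benchmark predictor, but leaves the factor unchanged. Pooling supplies the concentration in (6). For $T\ll N$ the pooled features remain far from Gaussian, since a cap of measure $1/N$ receives an output direction with probability only $O(T/N)$.

**Comparison with the norm-based bound.** The complexity term of Mwigo & Dasgupta grows with the width and does not distinguish training times. Theorem 9 gives an asymptotic equality, independent of the width, that separates the best epoch from the last. Their hypotheses take $d=d_m$ and inputs of full row rank, whereas we keep $d$ fixed and let sequences grow. Neither theorem contains the other.

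## 5 Limitations

**Token distribution.** Tokens are independent and uniform. For other laws, $U/|U|$ may fail to be a diffeomorphism, and Section 4.1 would need to change.

**Length, width and rates.** We have not optimized $C_0$, and we do not cover bounded or very slowly growing $T$. Lemma 4 uses compactness, so the theorem gives no explicit convergence rate.

**Architecture and loss.** We treat one attention layer without a skip connection, under the squared loss and with bounded drift.

## 6 Conclusion

For a wide shallow Transformer on uniform tokens, training to convergence multiplies the loss of a population ridge predictor by exactly $(d+2)/(d-1)$ in the limit. The same factor separates the last epoch from the best one, unless the labels carry signal near the critical scale. Pooling over polylogarithmically many tokens is enough to make the Gaussian design prediction exact.

## References

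- Arda, Cayci, Eryilmaz (2026). Finite-time analysis of gradient descent for shallow Transformers. arXiv:2601.16514.
- Bach (2017). Breaking the curse of dimensionality with convex neural networks. *JMLR*.
- Barzilai, Shamir (2024). Generalization in kernel regression under realistic assumptions. *ICML*.
- Bietti, Bach (2021). Deep equals shallow for ReLU networks in kernel regimes. *ICLR*.
- *Central limit theorem and Gaussian fluctuations for mean-field Transformer dynamics* (2026). arXiv:2612.11871.
- Cheng, Lucchi, Kratsios, Belius (2024). Characterizing overfitting in kernel ridgeless regression through the eigenspectrum. arXiv:2402.01297.
- Cheng, Montanari (2024). Dimension free ridge regression. *Annals of Statistics*.
- Dereziński, Liang, Liao, Mahoney (2020). Precise expressions for random projections. *NeurIPS*.
- Du, Zhai, Póczos, Singh (2019). Gradient descent provably optimizes over-parameterized neural networks. *ICLR*.
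- Edelman, Goel, Kakade, Zhang (2022). Inductive biases and variable creation in self-attention mechanisms. *ICML*.
- Freedman (1975). On tail probabilities for martingales. *Annals of Probability*.
- Haas, Holzmüller, von Luxburg, Steinwart (2023). Mind the spikes. arXiv:2305.14077.
- Hörmander (1968). The spectral function of an elliptic operator. *Acta Mathematica*.
- Hron, Bahri, Sohl-Dickstein, Novak (2020). Infinite attention. arXiv:2006.10540.
- Magen, Shang, Xu, Frei, Hu, Vardi (2024). Benign overfitting in single-head attention. Preprint.
- Mallinar, Simon, Abedsoltan, Pandit, Belkin, Nakkiran (2022). Benign, tempered, or catastrophic: a taxonomy of overfitting. *NeurIPS*.
- Misiakiewicz, Saeed (2024). A non-asymptotic theory of kernel ridge regression. arXiv:2403.08938.
- Mwigo, Dasgupta. Generalization bound for a shallow Transformer trained using gradient descent. OpenReview t3iUeMOT8Z.
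- Oliveira (2010). Sums of random Hermitian matrices and an inequality by Rudelson. *Electronic Communications in Probability*.
- Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*.
- Rakhlin, Zhai (2019). Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*.
- Trauger, Tewari (2024). Sequence length independent norm-based generalization bounds for Transformers. *AISTATS*.
- van der Vaart (1998). *Asymptotic Statistics*.
- Wu, Liu, Chrysos, Cevher (2023). On the convergence of encoder-only shallow Transformers. arXiv:2311.01575.
- Yang (2026). Gaussian self-attention at long contexts. arXiv:2611.40895.
- Yao, Rosasco, Caponnetto (2007). On early stopping in gradient descent learning. *Constructive Approximation*.
- Zhou, Simon, Vardi, Srebro (2024). An agnostic view on the cost of overfitting in (kernel) ridge regression. arXiv:2306.13185.

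## A Proof of Lemma 2

Put $\tilde g(x)=g(Ax)$. This is a bounded invertible change of variables on $\mathcal G$ that preserves parity. By homogeneity,

$$\mathcal Bg(x')=h_A(x')\tilde g(x')+\int\nabla\tilde g(x)\cdot(A^{-1}x'-h_A(x)x)\,p(x'|x)\,d\mu(x).$$

Write $\nabla\tilde g=\nabla_{\mathbb S}\tilde g+\tilde g\,x$ and integrate by parts. We obtain $\mathcal Bg=h_A(I+\mathcal K_A)\tilde g$, where $\mathcal K_A$ has an integral kernel that is analytic in $(A,x,x')$ on $GL_d\times\mathbb S\times\mathbb S$. Thus $\mathcal B$ is bounded. It preserves parity because $p(-x'|-x)=p(x'|x)$, so we treat the two parities separately.

**Linear functions.** At $A=0$, the original definition of $\mathcal B$ fixes every linear function. The Gram determinant of the images of the coordinate functions is analytic in $A$ and nonzero at $0$. It is therefore nonzero almost everywhere.

**Even functions.** The Fredholm determinant of $I+\mathcal K_A$ on even functions is analytic on $GL_d$. It suffices to find one invertible instance in each of the two components of $GL_d$.

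Take $A=\delta O$ with $O$ orthogonal, and put $w=O^\top x'$. As $\delta\to0$,

$$(A^{-1}x'-h_Ax)\,p(x'|x)=\delta^{-1}w+(w\cdot x)w-x/d+O_{C^1}(\delta).$$

The first term contributes nothing because $\nabla\tilde g$ is odd. The divergence theorem on the unit ball, with homogeneity, gives

$$\int\nabla\tilde g\,x^\top d\mu=\int\tilde g\,((d+1)xx^\top-I)\,d\mu.$$

Consequently, the map $\tilde g\mapsto\mathcal Bg$ converges in operator norm to

$$\frac{\tilde g(x')}d+(d+1)\int\tilde g(x)\Big((x\cdot w)^2-\frac1d\Big)d\mu(x)=\frac1d\Big[\tilde g(x')+\frac{2(d+1)}{d+2}(\Pi_2\tilde g)(O^\top x')\Big],$$

where $\Pi_2$ projects onto harmonics of degree two.

The bracket is the identity outside degree two. In degree two it is the identity plus an orthogonal map multiplied by $2(d+1)/(d+2)>1$. It is therefore invertible, and so is $\mathcal B$ on even functions for small $\delta$. Taking $\det O=\pm1$ covers both components. $\square$

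## B Proof of Lemma 3

**(a)** We have the identity

$$U_X(x)-U(x)=\frac{\frac1T\sum_j(x_j-U(x))p(x_j|x)}{\frac1T\sum_jp(x_j|x)}.$$

As in (1), the numerator and the denominator minus one have supremum norm $O(T^{-1/2})$ in every fixed moment. Since $g$ is Lipschitz and $|U|$ is bounded below,

$$g(u)=g(U)+\nabla g(U)\cdot(u-U)+O(|u-U|^2).$$

With $H(x,x')=\nabla g(U(x))\cdot(x'-U(x))p(x'|x)$, it follows that

$$F_g=T^{-1/2}\sum_ig(U(x_i))+T^{-3/2}\sum_{i,j}H(x_i,x_j)+O_{L^2}(T^{-1/2}).$$

The bounded kernel $H(x,x')-\int H(\cdot,x')\,d\mu$ is centered in each variable, so its double sum has $L^2$ norm $O(T)$. This proves (a).

**(b)** The first limit follows from $\mathbb EF_{g_N}/\sqrt T=\mathbb E\int g_N(V_X)\,d\mu$, together with (1) and (2).

For the second, freeze $x_2,\dots,x_T$ and regard $a=\Xi(Z_T)-\mathbb E\Xi(Z_T)$ as a function of $x_1$. Write $a=\bar a+a'$ with $\bar a=\int a\,d\mu$. Then $\mathbb E\bar a=0$, $\mathbb E\bar a^2\le C$ and $\|a'\|_{C^2}\le C/\sqrt T$. By exchangeability,

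$$\operatorname{Cov}(\Xi(Z_T),F_{g_N})=\sqrt T\,\mathbb E\int a\,g_N(V_X)\,d\mu=\int g_N\chi_T\,d\mu+o(1),$$

where

$$\chi_T=\sqrt T\,\mathbb E\Big[\mathbf 1_{\{V_X\text{ regular}\}}\big(\bar a(\rho_{V_X,1}-\rho_{U,1})+\rho_{V_X,a'}\big)\Big].$$

Here we used $\mathbb E\bar a=0$ and discarded an event of negligible probability. By (1) and (2), the functions $\chi_T$ are bounded in $C^1$. They are therefore precompact in $L^2$.

If $g_N$ is a fixed smooth function, the claimed limit follows from (a), the central limit theorem and Gaussian integration by parts. By density, every limit point $\chi$ satisfies

$$\int g\chi\,d\mu=\mathbb E\nabla\Xi(Z)\cdot\int\varphi\,\mathcal Bg\,d\mu\qquad\text{for all }g\in\mathcal G.$$

Pairing weak convergence of $g_N$ with strong subsequential convergence of $\chi_T$ proves (b). $\square$

## C Proof of Lemma 8

Let $\mathcal Q$ be the set of parameters in which each of the four blocks is within Frobenius distance $m^{-1/3}$ of its initial value. Call $W_Q,W_K,W_V$ the *hidden* weights. Write $w=w_O$, and let $v_j$ be the rows of $W_V$. Constants in this appendix depend only on $d$. The symbol $\Pi$ denotes a power of $NT$ whose exponent does not depend on $C_0$.

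**Initialization.** With probability tending to one, all of the following hold.

1. The three matrices have Frobenius norm $O(\sqrt m)$. Also $\|w^0\|_2\le2$ and $\max_j|w_j^0||v_j^0|\le Cm^{-1/2}\log m$.
2. Uniformly over the unit ball, $m^{-1}\sum_j\sigma_r(v_j^0\cdot u)\sigma_r(v_j^0\cdot u')=k(u,u')+O(m^{-1/3})$.
3. For every unit $u$, at most $Cm^{2/3}$ rows satisfy $|v_j^0\cdot u|\le m^{-1/3}$.
4. For every $u$, $|\sum_jw_j^0v_j^0\mathbf 1\{v_j^0\cdot u>0\}|\le C\sqrt{\log m}$.

Item 1 follows from Gaussian tail bounds. Items 2 and 3 follow from the $O_P(m^{-1/2})$ uniform convergence rate for Lipschitz parametric classes and VC classes (van der Vaart, 1998, Chapter 19). For item 4, condition on $W_V^0$ and take a Gaussian union bound over $O(m^d)$ activation patterns.

**Estimates in $\mathcal Q$.** Write $f_\theta=\sqrt m\,w^\top\psi_\theta$, where $\psi_\theta(X)=(T\sqrt m)^{-1}\sum_i\sigma_r(W_Vu_i)$. The derivative of $u_i$ with respect to $Ax_i$ is a covariance matrix of unit vectors, so it has norm at most one. Hence $A$, $u_i$ and $\psi_\theta$ are $C$-Lipschitz on $\mathcal Q$. With $\bar k(X,X')=\langle z(X),z(X')\rangle/T$, item 2 gives

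$$\langle\psi_\theta(X),\psi_\theta(X')\rangle=\bar k(X,X')+O(m^{-1/3}).$$

Next consider $\sum_jw_jv_j\mathbf 1\{v_j\cdot u>0\}$, the gradient of $u\mapsto w^\top\sigma_r(W_Vu)$. Replacing $w_jv_j$ by $w_j^0v_j^0$ costs $O(m^{1/6})$, by Cauchy–Schwarz. Restoring the initial activation pattern costs $O(m^{1/6}\log m)$, by items 1 and 3. Item 4 then bounds this gradient by $m^{1/5}$. Thus both the Lipschitz constant and the gradient of $f_\theta(X)$ in the hidden weights are $O(m^{1/5})$.

**Dynamics.** Let $r^t=(y_n-f_t(X_n))_{n\le N}$ and $\bar K=K/T$. By (17), with probability tending to one, $\bar K\succeq\Lambda I$ for $\Lambda=N^{-5}T^{-1}$. With probability tending to one we also have $\|r^0\|_2\le N$. The step size gives $\gamma m\|\bar K\|\le1$.

While the iterates remain in $\mathcal Q$, update $w$ first and the hidden weights second. The preceding estimates give, uniformly in $X$,

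$$f_{t+1}(X)-f_t(X)=\gamma m\Big[\sum_nr_n^t\bar k(X_n,X)+O(m^{-1/3}\|r^t\|_1)\Big].\tag{20}$$

For large $C_0$, this implies $\|r^{t+1}\|_2\le(1-\gamma m\Lambda/2)\|r^t\|_2$. Hence $\gamma m\sum_t\|r^t\|_1\le\Pi$.

A step starting in $\mathcal Q$ has length at most $C\gamma\sqrt m\,\|r^t\|_1$. The total path length is therefore at most $\Pi m^{-1/2}<m^{-1/3}$. By induction, the iterates never leave $\mathcal Q$, and they converge to an interpolant.

Let $\bar r^t=(I-\gamma m\bar K)^tr^0$. Summing the errors in (20) through this contraction gives $\gamma m\sum_t\|r^t-\bar r^t\|_1\le\Pi m^{-1/3}$. Take $g^0$ to be the minimum-norm interpolant of the values $f_0(X_n)$. Then $g^t$ has residual $\bar r^t$ and stays in the span of the $z_n$, so $g^t\to\hat g$. Summing (20) gives

$$\sup_{t,X}\big|(f_t-F_{g^t})(X)-(f_0-F_{g^0})(X)\big|\le\Pi m^{-1/3}.$$

**The initial function.** Given everything except $w^0$, the function $f_0$ is a centered Gaussian process with covariance $\bar k+O(m^{-1/3})$. Therefore

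$$\mathbb E_{w^0}\|g^0\|^2=\frac{N+O(\Pi m^{-1/3})}T$$

and

$$\mathbb E_{w^0}\mathbb E_X(f_0-F_{g^0})^2=\frac1T\,\mathbb E_X\operatorname{dist}\big(z(X),\operatorname{span}\{z_n\}\big)^2+O(\Pi m^{-1/3}).$$

The last expression tends to zero in probability by (17). Markov's inequality completes the proof. $\square$
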